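\documentclass[letterpaper, reprint, pra, aps]{revtex4-1}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amssymb, amsthm, mathtools}
\usepackage[colorlinks=true]{hyperref}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclareMathOperator{\dist}{dist}
\newcommand{\Nm}{\mathcal{N}_m}
\newcommand{\R}{\mathbb{R}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{definition}{Definition}

\begin{document}
\title{Robustness by Calculus: A Short Proof of the Adversarial Bound for Quantum Classifiers on Generated Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Liao, Convy, Huggins and Whaley bounded the adversarial robustness of every quantum classifier whose inputs are generated smoothly from a Gaussian latent space. Their proof imports the Gaussian isoperimetric inequality, which holds nearly all of the difficulty, together with a tail lemma of Fawzi, Fawzi and Fawzi. We prove the theorem in about a page, assuming neither result and using only multivariable calculus. The latent-space inequality comes from examining one explicit function at its maximum, where a Lagrange multiplier condition cancels the only troublesome term. The theorem is recovered at full strength, with a slightly better constant and weaker assumptions on the modulus of continuity.
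\end{abstract}

\maketitle

\section{Introduction}

A classifier can be accurate on typical inputs and still change its prediction under a small, deliberately chosen perturbation \cite{Szegedy}. Part of this instability is forced by the input distribution, whatever the classifier may be. In quantum machine learning, Liu and Wittek \cite{Liu} showed that the effect is severe for Haar-random pure states. Liao, Convy, Huggins and Whaley \cite{Liao} argued that practical inputs are better modeled by passing a Gaussian latent vector through a smooth generator and then encoding the result. Their main result, Theorem~2 of \cite{Liao}, concerns classifiers for which no class has probability above $1/2$. It says that the prediction-change risk can stay at or below $1-\gamma$ only for perturbations of size at most $\omega(\sqrt{\ln(\pi/(2\gamma^2))})$, where $\omega$ is a modulus of continuity of the generator.

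The proof in \cite{Liao} is a reduction to the Gaussian isoperimetric inequality. A complete argument must therefore include a proof of that inequality, and the standard short proofs first establish another theorem and then pass to a limit.

In this paper, we give a direct argument. We run the heat equation from a class and from its robust interior, and compare the two solutions after an optimally chosen shift. The comparison takes the chain rule, the second-derivative test and one Lagrange multiplier. A one-line integral estimate then finishes the proof.

Section~\ref{sec:background} fixes the setting and reviews earlier proofs. Section~\ref{sec:results} states the results and explains the comparison, and Section~\ref{sec:discussion} lists the steps that it saves. The entire proof of the main theorem is in Appendices~\ref{app:lemma} and~\ref{app:theorem}.

\section{Background}\label{sec:background}

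\subsection{Quantum Adversarial Attacks}

Let $\mathcal{X}$ be the set of density matrices of $n$ qudits of dimension $d$, with the trace norm $\norm{\cdot}_1$. The latent space is $\R^m$, with the Euclidean norm $\abs{\cdot}$ and the standard Gaussian measure $\Nm$. A generator is a map $g:\R^m\to\mathcal{X}$. We write $\mathcal{S}$ for its image and $\xi$ for the law of $g(Z)$, where $Z$ has law $\Nm$. A \emph{modulus of continuity} of $g$ is any nondecreasing function $\omega$ such that
\begin{equation}\label{eq:modulus}
\norm{g(z)-g(z')}_1\leq\omega(\abs{z-z'})\quad\text{for all }z,z'.
\end{equation}
We do not need $\omega$ to be continuous, to be invertible, or to vanish at $0$.

A classifier is a map $h$ from $\mathcal{X}$ to a countable set of labels, and $h^l$ denotes the set of states with label $l$. We take $g$ and $h\circ g$ to be Borel, so that the probabilities below are defined.

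\begin{definition}
The in-distribution robustness of $\rho\in\mathcal{S}$ is
\begin{equation*}
\varepsilon_{in}(\rho)=\inf\{\norm{\sigma-\rho}_1:\sigma\in\mathcal{S},\ h(\sigma)\neq h(\rho)\}.
\end{equation*}
The prediction-change risk at perturbation size $\epsilon$ is
\begin{equation*}
R^{PC}_{\epsilon}(h,\xi)=\Pr[\varepsilon_{in}(g(Z))\leq\epsilon].
\end{equation*}
The unconstrained versions allow every $\sigma\in\mathcal{X}$.
\end{definition}

\subsection{Quantum Data Encoding}\label{sec:encoding}

In the application considered in \cite{Liao}, $g=g_2\circ g_1$. The classical generator $g_1$ produces a vector $u\in[0,1]^n$ of pixel values. The encoding $g_2$ sends $u$ to the pure product state whose $i$-th qudit has amplitudes
\begin{equation}\label{eq:encoding}
\sqrt{\binom{d-1}{j}}\cos^{d-1-j}\left(\frac{\pi u_i}{2}\right)\sin^{j}\left(\frac{\pi u_i}{2}\right)
\end{equation}
for $j=0,\dots,d-1$. The main theorem depends on the encoding only through $\omega$.

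\subsection{Related Work}

The proof in \cite{Liao} follows Theorem~1 of Fawzi, Fawzi and Fawzi \cite{Fawzi}, which treats classical data. The idea of pulling each class back to the latent space and summing over classes is theirs, and we keep it. Both papers cite the isoperimetric inequality of Borell \cite{Borell75} and Sudakov and Tsirelson \cite{ST}.

The familiar easier concentration bounds do not give the stated constant. The Pr\'ekopa--Leindler argument \cite{Maurey} yields tails of order $e^{-t^2/4}$, and concentration about the mean \cite{Ledoux} yields $e^{-(t-C)^2/2}$ with $C>0$. The theorem calls for tails of order $e^{-t^2/2}$, so both fall short for small $\gamma$.

The isoperimetric inequality was first deduced from its spherical counterpart. It was later proved by symmetrization \cite{Ehrhard} and by localization \cite{BobkovLoc}. A shorter route is Bobkov's functional inequality, which follows from a two-point inequality and the central limit theorem \cite{Bobkov}, from semigroup interpolation \cite{BL}, or from It\^o calculus \cite{CHL,BM}. Reference \cite{Koirala} is a recent use of this route. Eldan \cite{Eldan} obtained the inequality as a limit of noise stability, using a coupling of martingales.

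The closest earlier argument is Borell's proof of the Ehrhard inequality \cite{Borell03}, which van Handel \cite{vH} recast as a stochastic game. Borell applies the inverse Gaussian distribution function to solutions of the heat equation and then uses the maximum principle. We take both ideas from him. His proof gives an inequality for three functions. Isoperimetry follows by approximating indicators and then letting one of the sets be a ball of diverging radius (see \cite{Latala}). Maximizing over auxiliary shifts is also a standard device in comparison proofs for nonlinear equations \cite{CIL}. Our contribution is the comparison function in Eq.~\eqref{eq:D}, which reaches neighborhoods of arbitrary sets directly and which, to our knowledge, has not been used before.

\section{Robustness on Generated Distributions}\label{sec:results}

\subsection{Concentration in the Latent Space}

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, with $\Phi^{-1}(0)=-\infty$ and $\Phi^{-1}(1)=\infty$. The following lemma is the Gaussian isoperimetric inequality \cite{Borell75,ST}. Only its proof is ours.

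\begin{lemma}\label{lem:main}
Let $t>0$, and let $A,H\subseteq\R^m$ be Borel sets such that $H$ contains every point at distance less than $t$ from $A$. Then
\begin{equation*}
\Phi^{-1}(\Nm(A))+t\leq\Phi^{-1}(\Nm(H)).
\end{equation*}
\end{lemma}

\noindent Appendix~\ref{app:lemma} gives the proof, which is suggested by the case of a half-space. For a Borel set $E$ and $s>0$, put
\begin{equation}\label{eq:heat}
p_E(s,x)=\Pr[x+\sqrt{s}Z\in E]=\int_E\frac{e^{-\abs{x-z}^2/(2s)}}{(2\pi s)^{m/2}}\,\mathrm{d}z,
\end{equation}
and let $v=\Phi^{-1}(p_A)$. If $A=\{x_1\geq0\}$ and $H=\{x_1>-t\}$, then $v=x_1/\sqrt{s}$ and $p_H=\Phi((x_1+t)/\sqrt{s})$. For $s\leq1$, the Cauchy--Schwarz inequality gives
\begin{equation*}
\max_{\abs{y}^2+r^2=t^2}\Phi\big(v(s,x+\sqrt{1-s}\,y)+r\big)=p_H(s,x).
\end{equation*}
Here a budget $t$ is shared between moving the point $x$ and raising the value of $v$.

For general sets, we prove the same relation with ``$\leq$'' in place of equality, up to an arbitrarily small slack. Near $s=0$ only moving the point matters, and the inequality reflects the hypothesis on $A$ and $H$. At $s=1$ only raising the value matters, and the inequality at $x=0$ is the conclusion of the lemma.

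\subsection{Robustness of Quantum Classifiers}

We can now state the main theorem. Equation~\eqref{eq:main} is Theorem~2 of \cite{Liao}.

\begin{theorem}\label{thm:main}
Let $\omega$ be a modulus of continuity of $g$, and let $h$ be any classifier with $\xi(h^l)\leq1/2$ for every label $l$. Then, for all $t>0$,
\begin{equation}\label{eq:risk}
R^{PC}_{\omega(t)}(h,\xi)\geq1-e^{-t^2/2}.
\end{equation}
In particular, if $0<\gamma\leq1$ and $R^{PC}_{\epsilon_{in}}(h,\xi)\leq1-\gamma$, then
\begin{equation}\label{eq:main}
\epsilon_{in}\leq\omega\left(\sqrt{\ln\left(\frac{\pi}{2\gamma^2}\right)}\right).
\end{equation}
\end{theorem}

\noindent Appendix~\ref{app:theorem} gives the proof. It shows that $\pi/2$ may be replaced by any number greater than $1$, and hence by $1$ when $\omega$ is continuous. The unconstrained risk is at least the in-distribution risk, so the theorem holds for unconstrained attacks too.

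To read off the dependence on $n$ and $d$, Liao \emph{et al.} relate $\omega$ to the classical generator in their Proposition~1. Theorem~\ref{thm:main} does not use this relation, but we include it so that the quantum application is also self-contained.

\begin{prop}\label{prop:encoding}
Let $g=g_2\circ g_1$ be as in Section~\ref{sec:encoding}, and let $\omega_1$ be the least modulus of continuity of $g_1$ with respect to the $\ell^1$ norm on pixel vectors. Then $\pi\sqrt{d-1}\,\omega_1$ is a modulus of continuity of $g$, and every modulus of continuity $\omega$ of $g$ satisfies
\begin{equation*}
\omega(\tau)\geq2\sqrt{1-\cos^{2n(d-1)}\left(\frac{\pi\omega_1(\tau)}{2n}\right)}.
\end{equation*}
\end{prop}

\noindent Appendix~\ref{app:prop} gives the proof. For fixed $d$ and fixed $\omega_1(\tau)>0$, the right-hand side is asymptotic to $\pi\omega_1(\tau)\sqrt{(d-1)/n}$. This is the scaling found in \cite{Liao}. It limits how quickly the upper bound in Eq.~\eqref{eq:main} can decay, and does not certify the robustness of any particular classifier.

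\begin{table*}[t]
\centering
\begin{tabular}{l|l}
\hline
Route & Steps leading to Lemma~\ref{lem:main}\\
\hline
Spheres \cite{Borell75,ST} & spherical isoperimetry; limit of high-dimensional spheres\\
Discrete cube \cite{Bobkov} & two-point inequality; induction; central limit theorem; passage from functions to sets\\
Semigroup or It\^o \cite{BL,CHL,BM} & Hessian estimate; Bobkov's inequality; perimeter bound; integration in the radius\\
Noise stability \cite{Eldan} & martingale time change and coupling; small-noise limit; integration in the radius\\
Ehrhard inequality \cite{Borell03,vH} & maximum principle or game for three functions; approximation of indicators; large-ball limit\\
This paper & maximum principle for one function built from the two sets\\
\hline
\end{tabular}
\caption{Routes to the latent-space inequality. References \cite{Liao,Fawzi} cite the first route and then apply a separate lemma on normal tails.}
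\label{table:routes}
\end{table*}

\section{Discussion}\label{sec:discussion}

Table~\ref{table:routes} compares the proof with earlier routes once their cited ingredients are counted. The main saving is that no intermediate theorem is needed. We work throughout with the two sets supplied by the classifier and with the finite distance $t$, so there is no perimeter to define and no differential inequality to integrate. We also need no bound on any derivative of $v$, because its gradient enters only through a term that vanishes at the maximum. For this reason the heat flow can start from the indicators themselves, however irregular the decision boundary is.

The passage from the lemma to the theorem is shorter as well. Counting the robust points of each class reduces the tail lemma of \cite{Fawzi,Liao} to the elementary fact that $e^{tx}\leq1$ for $x\leq0$. This is the only place where the balance of the classes is used. Without that assumption, the same proof gives
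\begin{equation*}
R^{PC}_{\omega(t)}(h,\xi)\geq1-\sum_l\Phi\big(\Phi^{-1}(\xi(h^l))-t\big),
\end{equation*}
which is the bound for arbitrary class probabilities in \cite{Fawzi} and in Appendix~G of \cite{Liao}.

\section*{Appendices}
\appendix

\section{Proof of Lemma~\ref{lem:main}}\label{app:lemma}

\begin{proof}
We may assume that $\Nm(A)>0$. By intersecting $A$ with larger and larger balls, we may also assume that it is bounded. Then $0<p_A<1$, and $v=\Phi^{-1}(p_A)$ is smooth for $s>0$.

Write $L=\partial_s-\frac12\Delta_x$. Differentiating under the integral in Eq.~\eqref{eq:heat} gives $Lp_A=Lp_H=0$. Since $\varphi'(w)=-w\varphi(w)$, every smooth function $w(s,x)$ satisfies
\begin{equation}\label{eq:chain}
L\Phi(w)=\varphi(w)\left(Lw+\tfrac12w\abs{\nabla_x w}^2\right).
\end{equation}
In particular, $Lv=-\frac12v\abs{\nabla v}^2$.

Fix $\delta>0$, and put $b=t/(1+\delta)$ and $c=c(s)=\sqrt{1+\delta-s}$. For $0<s\leq1$, $x\in\R^m$, and $(y,r)\in\R^m\times\R$ on the sphere $\abs{y}^2+r^2=b^2$, define
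\begin{equation}\label{eq:D}
D=\Phi\big(v(s,x+cy)+r\big)-p_H(s,x)-\delta s.
\end{equation}
It suffices to show that $D\leq0$. Indeed, at $(s,x,y,r)=(1,0,0,b)$ this reads
\begin{equation*}
\Phi\big(\Phi^{-1}(\Nm(A))+b\big)\leq\Nm(H)+\delta,
\end{equation*}
and we can let $\delta\to0$.

\emph{If $D$ is positive somewhere, it attains a maximum.} Since $\abs{r}\leq t$, the first term of $D$ tends to $0$ whenever $p_A(s,x+cy)$ does. Also $\abs{cy}\leq t/\sqrt{1+\delta}=t-2\kappa$ for a constant $\kappa>0$. Put $T(s)=\Pr[\sqrt{s}\abs{Z}\geq\kappa]$, which tends to $0$ with $s$.

If $\dist(x,A)\leq t-\kappa$, then $H$ contains the open ball of radius $\kappa$ about $x$, so $p_H(s,x)\geq1-T(s)$. Otherwise $\dist(x+cy,A)\geq\kappa$, so $p_A(s,x+cy)\leq T(s)$. Hence $\max(D,0)\to0$ as $s\to0$, uniformly in the other variables. The same holds as $\abs{x}\to\infty$, because $A$ is bounded and so $p_A(s,x+cy)\to0$ uniformly. Thus $\{D\geq\eta\}$ is compact for every $\eta>0$, which proves the claim.

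\emph{$D$ has no maximum.} At a maximum we would have $\partial_sD\geq0$, allowing for the endpoint $s=1$, and $\Delta_xD\leq0$. Therefore $LD\geq0$.

Write $w=v(s,x+cy)+r$ and $q=\nabla v(s,x+cy)$. The gradient of $D$ in $(y,r)$ is $\varphi(w)(cq,1)$. At a maximum it is normal to the sphere, that is, parallel to $(y,r)$. Hence
\begin{equation}\label{eq:lagrange}
y=rcq.
\end{equation}
Now apply Eq.~\eqref{eq:chain} with $y$ and $r$ held fixed, and use $c'=-1/(2c)$. With $v$ evaluated at $(s,x+cy)$, we get
\begin{equation*}
\begin{split}
LD&=\varphi(w)\left(-\frac{v}{2}\abs{q}^2-\frac{y\cdot q}{2c}+\frac{v+r}{2}\abs{q}^2\right)-\delta\\
&=\frac{\varphi(w)}{2c}\,q\cdot(rcq-y)-\delta.
\end{split}
\end{equation*}
By Eq.~\eqref{eq:lagrange} this equals $-\delta$, contradicting $LD\geq0$.

The two claims together give $D\leq0$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:theorem}

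\begin{proof}
The sets $H^l=g^{-1}(h^l)$ partition $\R^m$, and $\Nm(H^l)=\Phi(a_l)$ with $-\infty\leq a_l\leq0$. Let $A^l$ be the closed set of points at distance at least $t$ from $\R^m\setminus H^l$. Lemma~\ref{lem:main} gives
\begin{equation*}
\begin{split}
\Nm(A^l)\leq\Phi(a_l-t)&=\int_{-\infty}^{a_l}e^{tx-t^2/2}\varphi(x)\,\mathrm{d}x\\
&\leq e^{-t^2/2}\Nm(H^l).
\end{split}
\end{equation*}
Summing over $l$, we find $\Nm(\bigcup_lA^l)\leq e^{-t^2/2}$.

For every $z$ outside this union, there is a point $z'$ with $\abs{z-z'}<t$ and $h(g(z'))\neq h(g(z))$. Then $\varepsilon_{in}(g(z))\leq\omega(t)$ by Eq.~\eqref{eq:modulus}. This proves Eq.~\eqref{eq:risk}.

Finally, take $t=\sqrt{\ln(\pi/(2\gamma^2))}$. Then $e^{-t^2/2}<\gamma$, so
\begin{equation*}
R^{PC}_{\omega(t)}(h,\xi)>1-\gamma\geq R^{PC}_{\epsilon_{in}}(h,\xi).
\end{equation*}
The risk is nondecreasing in the perturbation size, and therefore $\epsilon_{in}<\omega(t)$.
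\end{proof}

\section{Proof of Proposition~\ref{prop:encoding}}\label{app:prop}

\begin{proof}
We follow the computation in \cite{Liao}, with the binomial theorem in place of an induction on $d$. For pixel vectors $u$ and $u'$, put $\theta_i=\frac{\pi}{2}\abs{u_i-u_i'}\in[0,\pi/2]$ and $\theta=\sum_i\theta_i=\frac{\pi}{2}\norm{u-u'}_1$. By Eq.~\eqref{eq:encoding}, the $i$-th qudits have overlap $\cos^{d-1}\theta_i$. The formula for the trace norm of a difference of pure states then gives
\begin{equation*}
\norm{g_2(u)-g_2(u')}_1=2\sqrt{1-F},\quad F=\prod_i\cos^{2(d-1)}\theta_i.
\end{equation*}
On one side, $1-F\leq(d-1)\sum_i\sin^2\theta_i\leq(d-1)\theta^2$, which proves the first assertion. On the other, the arithmetic--geometric mean inequality and the concavity of the cosine on $[0,\pi/2]$ give $F\leq\cos^{2n(d-1)}(\theta/n)$. Take $u=g_1(z)$ and $u'=g_1(z')$, and pass to the supremum over $\abs{z-z'}\leq\tau$. The supremum of $\theta$ is $\pi\omega_1(\tau)/2$, which proves the second assertion.
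\end{proof}

\begin{thebibliography}{99}
\bibitem{Szegedy} C. Szegedy \emph{et al.}, Intriguing properties of neural networks, arXiv:1312.6199.
\bibitem{Liu} N. Liu and P. Wittek, Vulnerability of quantum classification to adversarial perturbations, Phys. Rev. A \textbf{101}, 062331 (2020).
\bibitem{Liao} H. Liao, I. Convy, W. J. Huggins, and K. B. Whaley, Robust in practice: Adversarial attacks on quantum machine learning, arXiv:2010.08544.
\bibitem{Fawzi} A. Fawzi, H. Fawzi, and O. Fawzi, Adversarial vulnerability for any classifier, NeurIPS (2018), arXiv:1802.08686.
\bibitem{Borell75} C. Borell, The Brunn--Minkowski inequality in Gauss space, Invent. Math. \textbf{30}, 207 (1975).
\bibitem{ST} V. N. Sudakov and B. S. Tsirelson, Extremal properties of half-spaces for spherically invariant measures, J. Soviet Math. \textbf{9}, 9 (1978).
\bibitem{Maurey} B. Maurey, Some deviation inequalities, Geom. Funct. Anal. \textbf{1}, 188 (1991).
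\bibitem{Ledoux} M. Ledoux, \emph{The Concentration of Measure Phenomenon} (American Mathematical Society, 2001).
\bibitem{Ehrhard} A. Ehrhard, Sym\'etrisation dans l'espace de Gauss, Math. Scand. \textbf{53}, 281 (1983).
\bibitem{BobkovLoc} S. G. Bobkov, Localization proof of the Bakry--Ledoux isoperimetric inequality and some applications, Theory Probab. Appl. \textbf{47}, no. 2 (2003).
\bibitem{Bobkov} S. G. Bobkov, An isoperimetric inequality on the discrete cube, and an elementary proof of the isoperimetric inequality in Gauss space, Ann. Probab. \textbf{25}, 206 (1997).
\bibitem{BL} D. Bakry and M. Ledoux, L\'evy--Gromov's isoperimetric inequality for an infinite dimensional diffusion generator, Invent. Math. \textbf{123}, 259 (1996).
\bibitem{CHL} M. Capitaine, E. P. Hsu, and M. Ledoux, Martingale representation and a simple proof of logarithmic Sobolev inequalities on path spaces, Electron. Commun. Probab. \textbf{2}, 71 (1997).
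\bibitem{BM} F. Barthe and B. Maurey, Some remarks on isoperimetry of Gaussian type, Ann. Inst. H. Poincar\'e Probab. Statist. \textbf{36}, 419 (2000).
\bibitem{Koirala} R. Koirala, Sharp Gaussian isoperimetry along a Ricci flow, arXiv:2605.21193.
\bibitem{Eldan} R. Eldan, A two-sided estimate for the Gaussian noise stability deficit, arXiv:1307.2781.
\bibitem{Borell03} C. Borell, The Ehrhard inequality, C. R. Math. Acad. Sci. Paris \textbf{337}, 663 (2003).
\bibitem{vH} R. van Handel, The Borell--Ehrhard game, arXiv:1605.00285.
\bibitem{Latala} R. Lata{\l}a, On some inequalities for Gaussian measures, arXiv:math/0304343.
\bibitem{CIL} M. G. Crandall, H. Ishii, and P.-L. Lions, User's guide to viscosity solutions of second order partial differential equations, Bull. Amer. Math. Soc. \textbf{27}, 1 (1992).
\end{thebibliography}

\end{document}
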